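\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}

\def\mA{{\bm A}}\def\mB{{\bm B}}\def\mD{{\bm D}}\def\mI{{\bm I}}
\def\mL{{\bm L}}\def\mP{{\bm P}}\def\mQ{{\bm Q}}\def\mU{{\bm U}}
\def\mW{{\bm W}}\def\mX{{\bm X}}\def\mY{{\bm Y}}\def\mZ{{\bm Z}}
\def\gA{{\mathcal A}}\def\gJ{{\mathcal J}}\def\gL{{\mathcal L}}
\def\gR{{\mathcal R}}\def\gT{{\mathcal T}}
\def\sE{{\mathbb E}}\def\sF{{\mathbb F}}\def\sO{{\mathbb O}}\def\sR{{\mathbb R}}
\def\sS{{\mathbb S}}\def\sT{{\mathbb T}}\def\sV{{\mathbb V}}\def\sY{{\mathbb Y}}
\def\eps{\varepsilon}

\title{Convergence and Implicit Bias of Jointly Trained\\ Adaptive Regularization for Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
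Adaptive and implicit regularization (AIR) completes a matrix by training a deep factorization together with softmax-parameterized graph Laplacians. Its convergence theorem, due to Li, Sun, Wang and Wang, keeps the matrix frozen. We analyze the joint gradient flow. Whenever the factors stay bounded and the training loss tends to its infimum, the factors and the Laplacians converge, for every depth and every initialization. We determine the exact decay of the regularizer and of each vanishing edge weight. Rows that stay apart have weights of order $1/t$, while rows that merge during training have weights that decay with an explicit fractional exponent. The regularizer vanishes slowly enough to select the limit: under a transversality condition, the recovered matrix is a constrained critical point of a logarithmic energy of its row and column distances. We verify all of these hypotheses, for arbitrary data and missing patterns, for slightly imbalanced factors of any depth and for almost every choice of wide factors of depth two. The results also correct the exponential rate stated for the frozen matrix.
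\end{abstract}

\section{Introduction}
Many matrices in imaging and recommendation have groups of similar rows or columns. A Dirichlet energy can exploit this, but it needs a similarity graph, and the graph is rarely known when entries are missing. Li, Sun, Wang and Wang \cite{AIR} proposed to learn the graph along with a deep matrix factorization (DMF), and called the method AIR. Their convergence result \cite[Theorem 2 and Corollary 1]{AIR} identifies the limit of the learned Laplacian and states that the regularizer vanishes exponentially fast. It assumes constant initial logits and a matrix that is fixed, positive and row-normalized. It therefore does not describe training, in which the matrix and the graph move together.

This paper treats the joint gradient flow. We first show, with no assumption on the trajectory, that the Laplacians converge and the regularizer vanishes on average (Theorem~\ref{thm:vanish}). Our main result, Theorem~\ref{thm:main}, proves that a bounded trajectory whose loss tends to its infimum converges, and gives its exact asymptotics. It holds for any analytic parameterization of the matrix and needs no rank or nondegeneracy condition. Theorem~\ref{thm:bias} identifies the implicit bias, and Theorem~\ref{thm:global} verifies the hypotheses of both theorems from the initialization alone. For example, suppose that the initial logits are constant and the $m\times n$ limit fits the data, has full rank, and has distinct rows and distinct columns. Then the training loss satisfies
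\[
\gL(t)\sim\frac{m+n-2}{t},
\]
and the limit is a critical point, among all completions of the data, of
\begin{equation}\label{eq:logenergy}
\frac1m\sum_{k\ne l}\log\|\mX_{k,:}-\mX_{l,:}\|^2+\frac1n\sum_{k\ne l}\log\|\mX_{:,k}-\mX_{:,l}\|^2 .
\end{equation}
Neither formula involves the depth or the regularization weights.

Section~\ref{sec:prelim} reviews earlier work, and Section~\ref{sec:model} sets up the joint flow. The theorems are in Section~\ref{sec:theory}. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}
\subsection{Related works}
\subsubsection{Deep matrix factorization and learned Dirichlet energy}
The implicit regularization of matrix factorization was studied by Gunasekar et al.\ \cite{Gunasekar} and, at larger depth, by Arora et al.\ \cite{Arora19}. Razin and Cohen \cite{Razin} showed that balanced DMF trajectories can escape to infinity on a $2\times2$ completion problem. The imbalance between adjacent factors is conserved \cite{Arora18,Du}, and Min et al.\ \cite{Min21,Min23} used it to bound the gradient from below. We borrow that device in Theorem~\ref{thm:global}. AIR \cite{AIR} adds a learned Dirichlet energy to DMF, and \cite{INRR} adapts it to implicit neural representations. Both papers compare the joint dynamics heuristically to a momentum method. We know of no earlier convergence theorem for these dynamics.

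\subsubsection{Softmax gradient dynamics}
With the matrix frozen, learning the graph is softmax policy gradient for a bandit whose arms are the pairs of rows. For bandits, Mei et al.\ \cite{Mei} proved an $O(1/t)$ upper bound and an $\Omega(1/t)$ lower bound in discrete time. Walton \cite{Walton} proved the upper bound, and a logarithmic bound on its time integral, for the flow. We claim no novelty for the order $1/t$ in the frozen case. In the joint flow, the costs of the arms move in response to the softmax weights and the gaps between them may close, so these results do not apply.

\subsubsection{Analytic gradient flows and vanishing regularization}
Bounded trajectories of analytic gradient flows converge by the theorem of {\L}ojasiewicz \cite{Loj}; see also \cite{Kurdyka}. The logits of AIR typically diverge. For escaping trajectories of definable potentials, Do, Jentzen and Kuckuck \cite{DJK} recently proved convergence in direction. Here the direction is dominated by the logits and does not determine the bounded factors. Our proof uses a rescaled loss corrected by a small power, an idea taken from the proof of the gradient conjecture \cite{KMP}.

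It is known in convex optimization that a slowly vanishing penalty selects among minimizers \cite{AC}. Boursier, Pesme and Dragomir \cite{BPD} describe a related drift along a smooth manifold of interpolators under small weight decay. In those works the penalty and its weight are prescribed, whereas AIR learns both. The link between inverse-magnitude weights and logarithmic penalties is familiar from reweighting algorithms \cite{CWB}.

\subsection{Does the frozen matrix predict training?}
One might expect the learned graph to approach the graph obtained by freezing the matrix at its limit. This is false in general. For a frozen matrix and constant initial logits, equal rows keep a positive weight forever. We will see that rows which only become equal in the limit lose their weight, and that they do so more slowly than $1/t$. A frozen analysis also cannot tell whether the matrix converges, or which completion it selects.

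\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\mathbf 1$ is the all-ones vector. Rows and columns of $\mX$ are $\mX_{k,:}$ and $\mX_{:,k}$. As $t\to\infty$, we write $u\sim v$ if $u/v\to1$, $u\asymp v$ if $u/v$ stays between two positive constants, and $u\simeq v$ if $u-v$ has a finite limit. Positive constants $c,C$ may change from line to line. They may depend on the trajectory but not on time.

\section{Jointly Trained Laplacian Regularization}\label{sec:model}
Let $\mX(\theta)\in\sR^{m\times n}$ depend on a parameter vector $\theta$, and let $f(\theta)=\gL_\sY(\mY,\gA(\mX(\theta)))\ge0$ be the fidelity term, with $\gA$ linear. For $i=1,\dots,N$, let $\gT_i:\sR^{m\times n}\to\sR^{m_i\times n_i}$ be a transformation and let $\lambda_i>0$. We assume throughout that $\mX(\cdot)$, $f$ and the $\gT_i$ are real analytic.

Let $\sE_1,\dots,\sE_N$ be disjoint copies of the sets $\{1,\dots,m_i\}^2$ of ordered pairs, and let $\sE$ be their union. The $i$-th regularizer has a logit matrix $\mW_i=(W_e)_{e\in\sE_i}$. For $e=(k,l)\in\sE_i$, put
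\[
P_e=\frac{\exp(W_e)}{\sum_{e'\in\sE_i}\exp(W_{e'})},\qquad
h_e=\|\gT_i(\mX)_{k,:}-\gT_i(\mX)_{l,:}\|^2 .
\]
We regard $h_e$ as a function of $\mX$, of $\theta$ or of time, as convenient. With $\mP_i=(P_e)_{e\in\sE_i}$, the adjacency matrix, the Laplacian and the regularizer are
\begin{equation}\label{eq:param}
\mA_i=\mP_i+\mP_i^\top,\qquad \mL_i=\mathrm{diag}(\mA_i\mathbf 1)-\mA_i,\qquad
\gR_i=\mathrm{tr}\big(\gT_i(\mX)^\top\mL_i\gT_i(\mX)\big)=\sum_{e\in\sE_i}P_eh_e .
\end{equation}
This is the parameterization used in the proof of \cite[Theorem 2]{AIR}.\footnote{Equation (2) of \cite{AIR} prints the numerator of the adjacency matrix as $\exp(\mW+\mW^\top)$. Appendix B there uses $\exp(\mW)+\exp(\mW^\top)$, and the limit stated in the theorem is computed from the latter.} The gradient flow of $\gL=f+\sum_i\lambda_i\gR_i$ in all variables is
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla f-\sum_i\sum_{e\in\sE_i}\lambda_iP_e\nabla h_e,\qquad
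\dot W_e=\lambda_iP_e(\gR_i-h_e)\quad(e\in\sE_i).
\end{equation}
The loss decreases to a limit $\gL_\infty\ge0$. By the Cauchy--Schwarz inequality the trajectory moves at most $\sqrt{t\gL(0)}$ in time $t$, so it exists for all $t\ge0$. Each sum $\sum_{e\in\sE_i}W_e$ is conserved.

The \emph{completion model} of \cite{AIR} is the following special case. The parameter $\theta$ lists the factors of $\mX=\mW^{[L-1]}\cdots\mW^{[0]}$, the map $\gA$ samples a nonempty set of entries, and $f=\frac12\|\gA(\mX)-\mY\|^2$. There are two regularizers, with $\gT_r(\mX)=\mX$ and $\gT_c(\mX)=\mX^\top$. The \emph{frozen model} is the special case in which $\mX(\cdot)$ is constant, $f=0$, $N=1$ and $\lambda_1=1$.

\section{Theoretical Analysis of the Joint Flow}\label{sec:theory}
We show in turn that (a) the Laplacians converge however the matrix moves; (b) the matrix converges too, and the edge weights split into three scales; (c) the limit is stationary for a logarithmic energy; and (d) the hypotheses needed for (b) and (c) can be guaranteed at initialization.

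\subsection{The regularizer vanishes along a moving matrix}
Call $\mW_i(0)$ \emph{diagonally peaked} if one of its largest entries lies on the diagonal. The constant initialization of \cite{AIR} is an example.

\begin{thm}\label{thm:vanish}
Consider any solution of \eqref{eq:flow} with $\mW_i(0)$ diagonally peaked. Let $\sO_i^0$ be the set of $e\in\sE_i$ such that $W_e(0)$ is maximal and $h_e(t)=0$ for all $t$.
\begin{enumerate}
\item[(a)] $\mP_i(t)$ and $\mL_i(t)$ converge. If $\int_0^\infty\gR_i\,dt=\infty$, the limit of $\mP_i$ is uniform on $\sO_i^0$. Otherwise $\int_0^\infty h_e\,dt<\infty$ for every $e\in\sE_i$.
\item[(b)] $\int_0^\infty\gR_i^2\,dt<\infty$. If $\theta(t)$ is bounded, then $\gR_i(t)\to0$. If the $h_e$ are polynomials in $\theta$, as in the completion model, then $\int_0^T\gR_i\,dt=O(\log T)$ even when $\theta(t)$ is unbounded.
\end{enumerate}
\end{thm}
\begin{proof}
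Drop the index $i$ and put $M=m_i^2$. Let $o$ be a diagonal pair with maximal initial logit, so that $h_o=0$. Set
\[
q_e=\frac{P_o}{P_e},\qquad g(t)=\exp\big(W_o(t)-W_o(0)\big)=\exp\Big(\lambda\int_0^tP_o\gR\Big)\ge1 .
\]
By \eqref{eq:flow}, $\dot q_e=\lambda P_o\big(h_e+(q_e-1)\gR\big)$. Solving this equation, and using the conservation of $\sum_eW_e$, we get
\begin{equation}\label{eq:memory}
q_e=1+gz_e,\qquad z_e(t)=q_e(0)-1+\lambda\int_0^t\frac{P_oh_e}{g}\ge0,\qquad \prod_eq_e(t)=g^M\prod_eq_e(0).
\end{equation}
Thus each $q_e$ is nondecreasing and at least $1$. Hence $P_o\ge1/M$, and $\mP$ converges. If $g\to\infty$, then $q_e\equiv1$ on $\sO^0$ and $q_e\to\infty$ elsewhere. If $g$ is bounded, the product formula bounds every $z_e$, so every $h_e$ is integrable. This proves (a).

Next, $\lambda\gR/M\le\dot W_o$ and $\int_0^\infty\dot W_o^2\le\gL(0)$, so $\gR$ is square integrable. If $\theta$ is bounded, so is $\dot\gR$, and then $\gR\to0$. Finally, \eqref{eq:memory} gives $g^M\le g^{M-1}\prod_{e\ne o}(1+z_e)$, and therefore
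\[
\frac\lambda M\int_0^T\gR\le\log g(T)\le\sum_{e\ne o}\log\Big(q_e(0)+\lambda\int_0^Th_e\Big).
\]
Since $\|\theta(t)\|=O(\sqrt t)$, the right side is $O(\log T)$ for polynomial $h_e$.
\end{proof}

Formula \eqref{eq:memory} makes the momentum analogy of \cite{AIR} precise: the inverse weight of an edge is governed by a weighted integral of all past squared distances between its two rows.

\subsection{The joint flow converges with three scales of similarity}
\begin{assump}\label{ass:main}
The curve $\theta(t)$ is bounded, and $f(\theta(t))\ge\gL_\infty$ for all large $t$.
\end{assump}
The second condition is automatic if $\gL_\infty=\inf f$, in particular if the training loss tends to zero. For bounded $\theta$ and diagonally peaked initial logits, Theorem~\ref{thm:vanish} gives $f\to\gL_\infty$. In that case it suffices that every accumulation point of $\theta(t)$ is a local minimizer of $f$. Neither convergence of $\theta(t)$ nor smoothness of the set of minimizers is assumed.

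\begin{thm}\label{thm:main}
Consider a solution of \eqref{eq:flow}, with arbitrary initial values, that satisfies Assumption~\ref{ass:main}.
\begin{enumerate}
\item[(a)] We have $\int_0^\infty\|\dot\theta\|\,dt<\infty$, so $\theta(t)$ has a limit $\theta^*$. Every $P_e(t)$ has a limit $P_e^*$, and $\sE_i$ is the disjoint union of
\[
\sO_i=\{e:P_e^*>0\},\qquad \sF_i=\{e:P_e^*=h_e(\theta^*)=0\},\qquad \sS_i=\{e:h_e(\theta^*)>0\}.
\]
\item[(b)] Put $\mu_i=|\sO_i|$, $\nu_i=|\sS_i|$ and $\beta_i=\mu_i/(\mu_i+\nu_i)$. Then
\[
t\,\lambda_i\gR_i(t)\to\beta_i\nu_i,\qquad t\,\big(f(\theta(t))-\gL_\infty\big)\to0 .
\]
\item[(c)] If $\nu_i>0$, there are constants $C_e\in(0,\infty)$ such that
\[
P_e(t)\sim
\begin{cases}
1/\mu_i, & e\in\sO_i,\\[2pt]
C_e\,t^{-\nu_i/(\mu_i+\nu_i)}, & e\in\sF_i,\\[2pt]
\dfrac{\beta_i}{\lambda_i\,h_e(\theta^*)}\;t^{-1}, & e\in\sS_i .
\end{cases}
\]
\end{enumerate}
\end{thm}
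\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The condition $\nu_i>0$ only says that the rows of $\gT_i(\mX^*)$, where $\mX^*=\mX(\theta^*)$, are not all equal. Convergence of $\theta$ does not follow from the decay of the loss alone. An excess loss of order $1/t$ allows a displacement of order one on every interval $[t,2t]$, and the proof has to show that these displacements are summable. For the initialization of \cite{AIR} we obtain the following replacement of their theorem.

\begin{cor}\label{cor:const}
In Theorem~\ref{thm:main}, let $\mW_i(0)$ be constant and $\nu_i>0$. Then $\sO_i$ consists of the pairs of rows that coincide at all times, including the diagonal pairs, and $\sF_i$ consists of the other pairs that coincide in the limit. The entries of $\mA_i$ tend to $2/\mu_i$ on $\sO_i$ and to $0$ elsewhere. The limit $\mL_i^*$ of the Laplacian satisfies
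\[
\|\mL_i(t)-\mL_i^*\|\asymp
\begin{cases}
t^{-1}, & \sF_i=\emptyset,\\
t^{-\nu_i/(\mu_i+\nu_i)}, & \sF_i\ne\emptyset .
\end{cases}
\]
If the rows of $\gT_i(\mX(0))$ are distinct, then $\mu_i=m_i$ and $\mL_i^*=0$. If the rows of $\gT_i(\mX^*)$ are distinct, then $\beta_i=1/m_i$ and $\lambda_i\gR_i(t)\sim(m_i-1)/t$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}(b), $\gR_i$ is not integrable, so $\sO_i=\sO_i^0$ by Theorem~\ref{thm:vanish}. By \eqref{eq:memory} the weights in $\sO_i$ are equal at all times, so each differs from $1/\mu_i$ by $\mu_i^{-1}\sum_{e\in\sF_i\cup\sS_i}P_e$. All pairs in $\sF_i\cup\sS_i$ are off-diagonal, and the rates follow from Theorem~\ref{thm:main}(c). In the last two cases $\sO_i$ is the diagonal, and in the last case $\nu_i=m_i(m_i-1)$.
\end{proof}

With constant initial logits, the frozen model satisfies Assumption~\ref{ass:main} by Theorem~\ref{thm:vanish}(b), and it has $\sF_1=\emptyset$. The corollary recovers the limiting adjacency matrix of \cite{AIR} without positivity or normalization. It also shows that the exponential bounds of \cite[Theorem 2 and Corollary 1]{AIR} fail whenever two rows differ, as the lower bound of \cite{Mei} would suggest. The proof in \cite{AIR} bounds the growth rate of a logit gap from below by using the initial value of a softmax weight, although that weight tends to zero.

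The corollary also quantifies \cite[Theorem 1]{AIR}. There, a singular value $\sigma_k$ of $\mX$ with singular vectors $u_k,v_k$ is damped through the coefficient $\gamma_k=\lambda_ru_k^\top\mL_ru_k+\lambda_cv_k^\top\mL_cv_k$, which is shown to be nonnegative. Since $\sum_k\sigma_k^2\gamma_k=\lambda_r\gR_r+\lambda_c\gR_c$, this sum is asymptotic to $(m+n-2)/t$ when $\mX^*$ has distinct rows and distinct columns.

\subsection{The vanishing regularizer selects the limit}
Suppose that the $\gT_i$ are linear. In the setting of Theorem~\ref{thm:main}, put $\sS=\bigcup_i\sS_i$ and define
\[
\gJ(\mX)=\sum_i\beta_i\sum_{e\in\sS_i}\log h_e(\mX),\qquad
\sV=\{\mZ:\ \gA(\mZ)=0,\ h_e(\mZ)=0\text{ for all }e\in\sE\setminus\sS\}.
\]
The linear space $\sV$ consists of the directions that preserve the measurements and keep merged rows merged. Let $\sT$ be the range of the differential $D\mX(\theta^*)$.

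\begin{thm}\label{thm:bias}
Let Assumption~\ref{ass:main} hold and let the $\gT_i$ be linear. If $\sT+\sV=\sR^{m\times n}$, then $\nabla\gJ(\mX^*)$ is orthogonal to $\sT\cap\sV$. In particular, if $D\mX(\theta^*)$ is surjective, then $\mX^*$ is a critical point of $\gJ$ on $\mX^*+\sV$.
\end{thm}
\begin{proof}
Since $\|\dot\theta\|$ is integrable, there are times $t_j\to\infty$ with $t_j\dot\theta(t_j)\to0$. Let $\mZ=D\mX(\theta^*)v\in\sV$, and let $\Pi$ be the orthogonal projection onto $\sV^\perp$. The map $\Pi D\mX(\theta)$ is onto $\sV^\perp$ at $\theta^*$, so its kernel varies continuously near $\theta^*$. Hence there are $v_j\to v$ with $\mZ_j=D\mX(\theta(t_j))v_j\in\sV$. The fidelity term and the $h_e$ with $e\notin\sS$ are invariant under translations by $\sV$. At time $t_j$ we therefore have
\[
-t_j\langle\dot\theta,v_j\rangle=\sum_i\sum_{e\in\sS_i}t_j\lambda_iP_e\,\langle\nabla_\mX h_e,\mZ_j\rangle .
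\]
The left side tends to $0$. By Theorem~\ref{thm:main}(c), the right side tends to $\langle\nabla\gJ(\mX^*),\mZ\rangle$.
\end{proof}

For DMF, the differential is surjective whenever $\mX^*$ has full rank: vary $\mW^{[0]}$ if the rank is $m$, and $\mW^{[L-1]}$ if it is $n$. With constant initial logits and no merged rows or columns, $\gJ$ is the energy \eqref{eq:logenergy}.

\subsection{Imbalanced factors guarantee convergence}
In the completion model, define the initial imbalances
\[
\mD_l=\mW^{[l]}(0)^\top\mW^{[l]}(0)-\mW^{[l-1]}(0)\mW^{[l-1]}(0)^\top,\qquad l=1,\dots,L-1 .
\]
After transposing if necessary, we may assume that $m\le n$.

\begin{thm}\label{thm:global}
Consider the completion model with any data, any nonempty set of observed entries, any $\lambda_r,\lambda_c>0$, and diagonally peaked initial logits. Assume one of the following.
\begin{enumerate}
\item[(i)] The depth $L\ge1$ is arbitrary, all shared dimensions equal $m$, $\mD_1\succ0$, and $\mD_l\succeq0$ for $l\ge2$. For $L=1$ there is no condition.
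\item[(ii)] $L=2$, and the matrix $\mU=[\,\mW^{[1]}(0)^\top\ \ \mW^{[0]}(0)\,]$ has rank $m+n$.
\end{enumerate}
Then the factors are bounded and $\gL_\infty=0$, so Theorem~\ref{thm:main} applies. The limit $\mX^*$ fits all observations and is a critical point of $\gJ$ on $\mX^*+\sV$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:global}.
\end{proof}

Neither condition restricts the scale of the initialization. Case (i) is the architecture used in \cite{AIR}. Any balanced initialization of full rank satisfies it once $\mW^{[0]}(0)$ is multiplied by a number in $(0,1)$, however close to $1$. Case (ii) holds almost surely for Gaussian factors with shared dimension at least $m+n$.

\section{Worked Examples}\label{sec:examples}
In both examples, the initial logits are constant, the factors satisfy Theorem~\ref{thm:global}, the columns of $\mX(0)$ are distinct, and $x$ is the only missing entry.

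\textbf{Merging columns.} Let $\mX=\left(\begin{smallmatrix}x&0&0\\0&0&1\end{smallmatrix}\right)$. If $x^*\ne0$, then $x^*$ would be a critical point of
\[
2(\beta_r+\beta_c)\log(1+x^2)+2\beta_c\log x^2,
\]
which has none. So $x^*=0$, and the first two columns merge. We get $(\mu_r,\nu_r)=(2,2)$ and $(\mu_c,\nu_c)=(3,4)$, whence
\[
(\mA_c)_{12}\sim Ct^{-4/7},\qquad (\mA_c)_{13}\sim(\mA_c)_{23}\sim\frac{6}{7\lambda_ct},\qquad \gL(t)\sim\frac{19}{7t}.
\]
Freezing the matrix at $\mX^*$ would give $(\mA_c)_{12}\to2/5$ instead. The fractional rate thus occurs on an open set of initial factors.

\textbf{The problem of Razin and Cohen.} Let $\mX=\left(\begin{smallmatrix}x&1\\1&0\end{smallmatrix}\right)$. Here $\gJ=2\log(1+(x-1)^2)$, so $x^*=1$ and $\gL(t)\sim2/t$, for every depth and all $\lambda_r,\lambda_c>0$. The argument of \cite{Razin} shows that $\mD_1\succ0$ cannot be weakened to $\mD_1\succeq0$ in Theorem~\ref{thm:global}. For balanced factors and $L\ge2$, the singular values satisfy $|\dot\sigma_k|\le L|\sigma_k|^{2-2/L}\|\nabla_\mX\gL\|$ \cite{Arora19,AIR}, so they cannot reach zero in finite time. A positive initial determinant then stays positive, while every completion has determinant $-1$.

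\section{Conclusion}\label{sec:conclusion}
We have extended the convergence theory of AIR from a frozen matrix to joint training. Unless all rows merge, a learned Dirichlet energy decays exactly like $1/t$, and its lasting effect is described by a logarithmic energy. Several questions remain. We have not verified Assumption~\ref{ass:main} for the fully Gaussian initialization used in the experiments of \cite{AIR}. We prove that the limit is a critical point, not that it is a local minimizer. Our results concern gradient flow and do not cover Adam.

\appendix
\section{Auxiliary Inequalities}\label{app:tools}
We use the structure $\sR_{\rm an}$ \cite{vdD,vdDM}. Its definable sets are generated, under Boolean operations and projections, by polynomial inequalities and by graphs of analytic functions restricted to compact boxes. We need three standard facts.
\begin{itemize}
\item A definable subset of $\sR$ is a finite union of points and intervals.
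\item A definable family of nonempty sets has a definable selection.
\item A bounded definable function of $u>0$ equals $\phi(u^{1/p})$ for small $u$, for some integer $p\ge2$ and some $\phi$ analytic at $0$.
\end{itemize}
The first lemma gives two {\L}ojasiewicz inequalities that are uniform over unbounded weights. The proof is the classical argument along a curve; compare \cite{Kurdyka}.

\begin{lem}\label{lem:loj}
Let $K$ be a compact definable set. Let $h_0,\dots,h_d$ and $J$ be analytic near $K$, with $h_j\ge0$ on $K$, and let $J_*\in\sR$. There are $\alpha,u_0,C>0$ and $\vartheta\in[\frac12,1)$ such that the following hold for all $\theta\in K$ and $\eta\in[0,\infty)^{d+1}$.
\begin{enumerate}
\item[(a)] For every $j$, \ $\eta_jh_j\le Ch_j^\alpha\big(\sum_l\eta_lh_l+\|\sum_l\eta_l\nabla h_l\|\big)$.
\item[(b)] If $|J-J_*|\le u_0$, then $|J-J_*|\le C\|\nabla J+\sum_l\eta_l\nabla h_l\|^{1/\vartheta}+\big(\sum_l\eta_lh_l\big)^{1/2}$.
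\end{enumerate}
\end{lem}
\begin{proof}
Let $u\mapsto\theta(u)\in K$ be a definable curve. For small $u$ it is analytic in $u^{1/p}$, and so is each $h_l(\theta(u))$. The latter is either zero or of the form $u^{r_l}\phi_l(u^{1/p})$ with $r_l\ge0$ and $\phi_l(0)>0$. With $\vartheta=1-1/p$, and $r_l=0$ in the zero case, this gives
\begin{equation}\label{eq:curve}
\Big\|\frac{d\theta}{du}\Big\|=O(u^{-\vartheta}),\qquad \frac{dh_l}{du}=\Big(\frac{r_l}{u}+O(u^{-\vartheta})\Big)h_l .
\end{equation}

(a) Fix $j$, and let $\Phi$ be the expression in parentheses. By homogeneity we may assume $\eta_jh_j=1$. Then $\Phi\ge1$, so only small values of $u=h_j$ matter. Let $\psi(u)$ be the infimum of $\Phi$ subject to $h_j=u$ and $\eta_j=1/u$. If this constraint set is empty for all small $u$, we are done. Otherwise it is nonempty for all small $u$, and we select from it a definable curve $(\theta(u),\eta(u))$ with $\Phi\le2\psi(u)$. By \eqref{eq:curve} and $r_l\ge0$,
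\[
\frac1u=\eta_j\frac{dh_j}{du}=\Big\langle\sum_l\eta_l\nabla h_l,\frac{d\theta}{du}\Big\rangle-\sum_{l\ne j}\eta_l\frac{dh_l}{du}\le Cu^{-\vartheta}\psi(u).
\]
Thus $\psi(u)\ge cu^{-(1-\vartheta)}$ for small $u$. Take for $\alpha$ the smallest of the exponents $1-\vartheta$ obtained as $j$ varies.

(b) Put $u=|J-J_*|$. There is nothing to prove unless $u>0$ and $\sum_l\eta_lh_l\le u^2$. For each $u$, let $\psi(u)$ be the infimum of $\|\nabla J+\sum_l\eta_l\nabla h_l\|$ under these constraints. As before, we may assume that they are feasible for small $u$, and we select a definable curve on which the norm is at most $\psi(u)+u$. By \eqref{eq:curve},
\[
1=\Big|\frac{dJ}{du}\Big|\le C(\psi(u)+u)u^{-\vartheta}+\frac Cu\sum_l\eta_lh_l\le C\psi(u)u^{-\vartheta}+o(1).
\]
Hence $\psi(u)\ge cu^\vartheta$ for small $u$.
\end{proof}

The second lemma will separate the pairs that merge from the pairs that stay apart.

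\begin{lem}\label{lem:split}
Let $\mu\ge1$, $H_0\ge2$, and let $\zeta_1,\dots,\zeta_d$ be $C^1$ functions of $H\ge H_0$. Put $y=H-\mu^{-1}\sum_e\zeta_e$, and suppose that for some $\alpha,C>0$,
\begin{equation}\label{eq:window}
0\le\frac{d\zeta_e}{dH}\le C\min\big\{\exp(\alpha(\zeta_e-y)),\ H^C\exp(y-\zeta_e)\big\}.
\end{equation}
Then there is $\delta>0$ with $y\ge\delta H$ for large $H$, and every unbounded $\zeta_e$ satisfies $\zeta_e\ge y-O(\log H)$.
\end{lem}
\begin{proof}
Fix $H_0\le H_1<H_2$ and put $b=C_1\log H_2$. Call $e$ \emph{active} at $H$ if $|\zeta_e-y|<b$. By \eqref{eq:window} we can choose $C_1$, independent of $H_1$ and $H_2$, so that inactive indices have $d\zeta_e/dH\le1/(2d)$ on $[H_1,H_2]$. In particular, some index is active wherever $dy/dH\le0$.

We first show that $y$ cannot drop by more than $2db$ on this interval. Suppose $H_1\le H_3<H_4\le H_2$ and $y(H_4)<y(H_3)$. For each level $v\in[y(H_4),y(H_3))$, let $\tau_v$ be the first point after $H_3$ at which $y=v$. There $dy/dH\le0$, so some index is active. If $v'<v$, then $\tau_{v'}>\tau_v$, and monotonicity of $\zeta_e$ gives
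\[
(\zeta_e-y)(\tau_{v'})-(\zeta_e-y)(\tau_v)\ge v-v'.
\]
So the levels $v$ for which a given $e$ is active at $\tau_v$ form a set of diameter at most $2b$. These $d$ sets cover all levels, which proves the claim.

Put $Y=y(H_2)-y(H_1)$. By the claim, $y(H_1)-2db\le y\le y(H_2)+2db$ on $[H_1,H_2]$. While $e$ is active, $\zeta_e$ therefore lies in a fixed interval of length $Y+(4d+2)b$. Being monotone, it increases by at most this amount while active. Adding the inactive contributions gives
\[
Y\ge\tfrac12(H_2-H_1)-d\big(Y+(4d+2)b\big).
\]
With $\delta=1/(4d+4)$, this means
\begin{equation}\label{eq:drift}
y(H_2)-y(H_1)\ge2\delta(H_2-H_1)-C\log H_2 .
\end{equation}
Taking $H_1=H_0$ gives the first assertion. If $\zeta_e\to\infty$, integrate $-\frac{d}{dH}\exp(-\alpha\zeta_e)\le C\exp(-\alpha y)$ from $H$ to $\infty$ and use \eqref{eq:drift}:
\[
\exp(-\alpha\zeta_e(H))\le C\exp(-\alpha y(H))\int_0^\infty(H+x)^C\exp(-2\alpha\delta x)\,dx\le CH^C\exp(-\alpha y(H)).
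\]
Taking logarithms gives the second assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $E=\gL-\gL_\infty$. If $E$ vanishes at some time, the trajectory is stationary. The diagonal equations in \eqref{eq:flow} then give $\gR_i=0$, so all $h_e$ vanish and the theorem is trivial. Assume from now on that $E>0$.

We work after a sufficiently late time $t_0$, and use the clock $s=\int_{t_0}^tE\,dt$. A prime denotes $d/ds$. Limits are taken as $t\to\infty$; we do not assume that $s\to\infty$. Define
\[
h_0=f-\gL_\infty\ge0,\qquad \eta_0=\frac1E,\qquad \eta_e=\frac{\lambda_iP_e}{E}\quad(e\in\sE_i),\qquad H=-\log E .
\]
For $j\in\{0\}\cup\sE$, the number $\rho_j=\eta_jh_j\ge0$ is the share of the excess loss carried by $j$, and $\sum_j\rho_j=1$. Put $\bar\rho_i=\sum_{e\in\sE_i}\rho_e$. The flow becomes
\begin{equation}\label{eq:sflow}
\theta'=-\sum_j\eta_j\nabla h_j,\qquad W_e'=P_e\bar\rho_i-\rho_e,\qquad H'=\|\theta'\|^2+\sum_{e\in\sE}(W_e')^2 .
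\end{equation}
Apply Lemma~\ref{lem:loj}(a) on the intersection of a large closed ball with $\{h_0\ge0\}$. Together with the boundedness of $\theta$, it shows that along the trajectory
\begin{equation}\label{eq:hyp}
\rho_j\le Ch_j^\alpha(1+\|\theta'\|)\quad(j\in\{0\}\cup\sE),\qquad h_e\le C(1+\|\theta\|)^C\quad(e\in\sE).
\end{equation}
\emph{Steps 1--3 use only $h_0\ge0$ and \eqref{eq:hyp}, and not the boundedness of $\theta$.} This will matter in Appendix~\ref{app:global}.

Call a function of time \emph{negligible} if its absolute value is at most $CE^\gamma(1+\|\theta'\|)$ for some $C,\gamma>0$. We write $\eps$ for any such function, or any vector of them. The exponent $\gamma>0$ may be decreased from line to line. By \eqref{eq:hyp}, $\rho_j$ is negligible whenever $h_j=O(E^\gamma)$.

\paragraph{Step 1: negligible functions are integrable.}
At a given time, let $\hat e$ have the largest logit in $\sE_i$. Then $P_{\hat e}\ge m_i^{-2}$, so $h_{\hat e}\le CE$. Also $h_0\le E$. Thus $\rho_{\hat e}$ and $\rho_0$ are negligible. At late times with $\|\theta'\|\le1$, some $i$ therefore has $\bar\rho_i\ge1/(2N)$, and for this $i$ we have $W_{\hat e}'\ge1/(2Nm_i^2)-o(1)$. At all other times, $H'\ge\|\theta'\|^2\ge1$. Hence
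\begin{equation}\label{eq:speed}
1+\|\theta'\|\le CH' .
\end{equation}
Consequently $H$ can serve as a clock, and $\|\theta\|\le CH$, so that $h_e\le CH^C$. Moreover, the integral of $|\eps|\,ds$ over all times after $t$ is at most
\begin{equation}\label{eq:tail}
C\int_{H(t)}^\infty\exp(-\gamma H)\,dH=O(E(t)^\gamma).
\end{equation}

\paragraph{Step 2: the three classes of pairs.}
Fix $i$, and consider only $e\in\sE_i$. The largest logit $\bar W$ is locally Lipschitz. Almost everywhere, for a maximizing pair $\hat e$,
\[
(W_e-\bar W)'=(P_e-P_{\hat e})\bar\rho_i-\rho_e+\rho_{\hat e}\le\rho_{\hat e}.
\]
By \eqref{eq:tail}, $W_e-\bar W$ has a limit in $[-\infty,0]$. Thus $\mP_i$ converges. Let $\sO_i$ be the support of its limit and let $\mu=\mu_i=|\sO_i|$. For $e\in\sO_i$ we have $h_e\le CE$, so $\rho_e$ is negligible.

Fix $o\in\sO_i$, and put $q_e=P_o/P_e$ and $G=\int_0^sP_o\bar\rho_i\,ds$. By \eqref{eq:sflow}, $W_o\simeq G$ and
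\begin{equation}\label{eq:q}
q_e'=(q_e-1)G'+q_e(\rho_e-\rho_o).
\end{equation}
For $e\notin\sO_i$ we have $q_e\to\infty$, so we may assume $q_e\ge2$ after $t_0$. For such $e$ define the nondecreasing function
\[
\zeta_e=\int_0^s\frac{q_e}{q_e-1}\,\rho_e\,ds .
\]
Dividing \eqref{eq:q} by $q_e-1$ and integrating gives $\log q_e\simeq G+\zeta_e$. For $e\in\sO_i$ we have $\log q_e\simeq0$. Conservation of $\sum_eW_e$ gives $\sum_e\log q_e\simeq m_i^2G$. Comparing these relations yields
\begin{equation}\label{eq:G}
\mu G\simeq\sum_{e\notin\sO_i}\zeta_e,\qquad -\log P_e\simeq G+\zeta_e\quad(e\notin\sO_i).
\end{equation}
Put $y=H-\mu^{-1}\sum_{e\notin\sO_i}\zeta_e$ and $\xi_e=-\log\eta_e$. For $e\notin\sO_i$ we then have
\begin{equation}\label{eq:xi}
\xi_e\simeq G+\zeta_e-H\simeq\zeta_e-y,\qquad h_e=\rho_e\exp(\xi_e)\le\exp(\xi_e).
\end{equation}
Now $d\zeta_e/dH\le2\rho_e/H'$. By \eqref{eq:hyp} and \eqref{eq:speed}, this is at most $Ch_e^\alpha\le C\exp(\alpha\xi_e)$. It is also at most $C\rho_e\le CH^C\exp(-\xi_e)$. So \eqref{eq:window} holds, and Lemma~\ref{lem:split} applies whenever $\sO_i\ne\sE_i$.

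Let $\sF_i$ and $\sS_i$ be the sets of $e\notin\sO_i$ for which $\zeta_e$ is bounded and unbounded, respectively. Step 5 will show that these are the sets in the theorem. By Lemma~\ref{lem:split} and \eqref{eq:xi},
\begin{equation}\label{eq:classes}
h_e=O(E^\gamma)\ \text{ and }\ \rho_e=\eps\quad(e\in\sO_i\cup\sF_i),\qquad \xi_e\ge-C\log H\quad(e\in\sS_i).
\end{equation}

Suppose that $\sS_i\ne\emptyset$. The lemma and \eqref{eq:G} give $G\ge\gamma H$ for large $H$, so $P_e=O(E^\gamma)$ outside $\sO_i$. For $e\in\sO_i$, the function $\exp(-G)(q_e-1)$ tends to zero, and by \eqref{eq:q} its derivative is $\exp(-G)q_e(\rho_e-\rho_o)$. Since $G$ is nondecreasing and $q_e$ is bounded, \eqref{eq:tail} gives $q_e-1=O(E^\gamma)$. We conclude that if $\sS_i\ne\emptyset$, then
\begin{equation}\label{eq:P}
P_e=1/\mu_i+O(E^\gamma)\quad(e\in\sO_i),\qquad P_e=O(E^\gamma)\quad(e\in\sF_i\cup\sS_i).
\end{equation}

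Put $\sS=\bigcup_i\sS_i$. If $\sS$ is empty, then every $h_e\to0$ and $1=\sum_j\rho_j$ is negligible. This forces $\|\theta'\|\ge cE^{-\gamma}$ at late times. Then $\|\theta'\|\le CE^\gamma\|\theta'\|^2\le CE^\gamma H'$, which is integrable. Also $\frac{d}{dt}(1/E)=H'\to\infty$, so $tE\to0$. The theorem follows in this case. Assume henceforth that $\sS\ne\emptyset$.

\paragraph{Step 3: a Lyapunov function.}
Put $\nu_i=|\sS_i|$, $\beta_i=\mu_i/(\mu_i+\nu_i)$ and $\Lambda=\sum_i\beta_i\nu_i$. From now on, $\rho$ and $\xi$ denote vectors indexed by $\sS$. By \eqref{eq:classes}, $\mathbf 1^\top\rho=1+\eps$. Let $\mB\succeq\mI$ be block diagonal, with block $\mI+\mu_i^{-1}\mathbf 1\mathbf 1^\top$ on $\sS_i$, and let $a_e=\beta_i/\Lambda$ for $e\in\sS_i$. Then
\[
\mathbf 1^\top a=1,\qquad \mB a=\Lambda^{-1}\mathbf 1 .
\]
If $\sS_i=\emptyset$, every $W_e'$ with $e\in\sE_i$ is negligible. Otherwise \eqref{eq:sflow}, \eqref{eq:classes} and \eqref{eq:P} show that $W_e'$ equals $\bar\rho_i/\mu_i+\eps$ on $\sO_i$, is negligible on $\sF_i$, and equals $-\rho_e+\eps$ on $\sS_i$. Here $\bar\rho_i=\sum_{e\in\sS_i}\rho_e+\eps$. All $W_e'$ and $\rho_e$ are bounded by $1$ in absolute value, so
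\[
\sum_{e\in\sE}(W_e')^2=\rho^\top\mB\rho+\eps,\qquad
(\log P_e)'=W_e'-\sum_{\tilde e\in\sE_i}P_{\tilde e}W_{\tilde e}'=-(\mB\rho)_e+\eps\quad(e\in\sS_i).
\]
Define $\Delta\ge0$ and $\Psi$ by
\[
\Delta^2=\|\theta'\|^2+(\rho-a)^\top\mB(\rho-a),\qquad \Psi=a^\top\xi .
\]
We have $a^\top\mB(\rho-a)=\Lambda^{-1}(\mathbf 1^\top\rho-1)=\eps$ and $\xi_e'=-(\log P_e)'-H'$. Therefore
\begin{equation}\label{eq:lyap}
H'=\Lambda^{-1}+\Delta^2+\eps,\qquad \xi'=\mB(\rho-a)-\Delta^2\mathbf 1+\eps,\qquad \Psi'=-\Delta^2+\eps .
\end{equation}
By \eqref{eq:classes}, $\Psi\ge-C\log H$, so $\int_0^s\Delta^2=O(\log H)$. The first identity in \eqref{eq:lyap} then gives $s\sim\Lambda H\to\infty$. Thus $\int_0^s\Delta^2=O(\log s)$, and $\liminf\Delta=0$.

Call a time \emph{good} if $\Delta\le\Delta_0:=\frac12\min_ea_e$. At good times $\rho_e\ge\Delta_0$ on $\sS$ and $\|\theta'\|\le1$. By \eqref{eq:hyp} and \eqref{eq:xi}, there is $c_0>0$ such that at good times
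\begin{equation}\label{eq:good}
\exp(\xi_e)\ge h_e\ge c_0\qquad(e\in\sS).
\end{equation}
There are arbitrarily late good times, and $\Psi\ge\log c_0$ at each of them. The last identity in \eqref{eq:lyap} now shows that $\int_0^\infty\Delta^2\,ds<\infty$ and that $\Psi$ has a finite limit $\Psi_\infty$.

The upper bound on $\Psi$ and \eqref{eq:good} show that $\xi$ is bounded at good times. At all other times $\|\xi'\|\le C\Delta^2+\|\eps\|$, which is integrable. So $\xi$ is bounded at all late times. Together with \eqref{eq:xi} and \eqref{eq:classes}, this shows that
\begin{equation}\label{eq:bounded}
\sup_{t\ge0}h_e(t)<\infty\qquad\text{for every }e\in\sE .
\end{equation}
This also holds in the two cases treated earlier, a stationary trajectory and $\sS=\emptyset$.

\paragraph{Step 4: finite length.}
We now use the boundedness of $\theta$. Let $K$ be the subset of a large closed ball on which $h_0\ge0$ and $h_e\ge c_0$ for all $e\in\sS$. The function $J=\sum_{e\in\sS}a_e\log(h_e/a_e)$ is analytic near $K$. At good times we have $\theta\in K$, and negligible terms are $O(E^\gamma)$. A Taylor expansion of the logarithm, with $\mathbf 1^\top(\rho-a)=O(E^\gamma)$, gives
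\[
\Psi=J-\sum_{e\in\sS}a_e\log\frac{\rho_e}{a_e}=J+O(\Delta^2+E^\gamma).
\]
Let $j$ range over $(\{0\}\cup\sE)\setminus\sS$. At good times we also have
\[
\nabla J+\sum_j\eta_j\nabla h_j=-\theta'+\sum_{e\in\sS}(a_e-\rho_e)\frac{\nabla h_e}{h_e}=O(\Delta),\qquad \sum_j\eta_jh_j=O(E^\gamma).
\]
Apply Lemma~\ref{lem:loj}(b) with $J_*=\Psi_\infty$. Its hypothesis $|J-J_*|\le u_0$ holds at all late times with $\Delta\le\Delta_1$, provided that $\Delta_1\in(0,\Delta_0]$ is small enough. Since $1/\vartheta\le2$, after decreasing $\gamma$ we obtain
\begin{equation}\label{eq:KL}
|\Psi-\Psi_\infty|\le C\big(\Delta^{1/\vartheta}+E^\gamma\big).
\end{equation}
When $\Delta>\Delta_1$, the same inequality holds because $\Psi$ is bounded.

Fix $\gamma$ so small that it is valid in both \eqref{eq:lyap} and \eqref{eq:KL}, and put $V=\Psi-\Psi_\infty+C_2E^\gamma$. We have $(E^\gamma)'=-\gamma E^\gamma H'$. By \eqref{eq:speed} and \eqref{eq:lyap}, a large enough $C_2$ gives
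\[
V'\le-(\Delta^2+E^\gamma).
\]
As $V\to0$, it follows that $V>0$. By \eqref{eq:KL}, $\vartheta\ge\frac12$ and $E\le1$, we have $V^\vartheta\le C(\Delta^2+E^\gamma)^{1/2}$. Hence
\[
-(V^{1-\vartheta})'\ge c(\Delta^2+E^\gamma)^{1/2}\ge c\Delta ,
\]
and $\int_0^\infty\Delta\,ds<\infty$. In particular $\int\|\dot\theta\|\,dt=\int\|\theta'\|\,ds<\infty$, and $\theta$ has a limit $\theta^*$.

\paragraph{Step 5: exact asymptotics.}
Both $\Delta$ and $\Delta^2$ are integrable, so \eqref{eq:lyap} shows that $\xi$ converges and that $H\simeq s/\Lambda$. For $e\in\sS$, the share $\rho_e=h_e\exp(-\xi_e)$ therefore converges. Its limit is $a_e$, because $\liminf\Delta=0$. All other shares tend to zero, because $\mathbf 1^\top a=1$. By \eqref{eq:good} and \eqref{eq:classes}, $h_e(\theta^*)>0$ exactly when $e\in\sS$. This identifies the three classes and proves (a).

Since $H\simeq s/\Lambda$, we have $t=t_0+\int_0^s\exp(H)\,ds\sim\Lambda\exp(H)$, that is, $tE\to\Lambda$. Hence
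\[
t\lambda_iP_eh_e=tE\rho_e\to\beta_i\quad(e\in\sS_i),\qquad tE\rho_j\to0\quad(j\notin\sS).
\]
This proves (b) and the third line of (c). The first line of (c) is in \eqref{eq:P}.

Finally, convergence of $\xi$ and \eqref{eq:xi} give $\zeta_e\simeq H-G$ on $\sS_i$, while $\zeta_e\simeq0$ on $\sF_i$. By \eqref{eq:G}, $\mu_iG\simeq\nu_i(H-G)$. For $e\in\sF_i$ we conclude that
\[
-\log P_e\simeq G\simeq\frac{\nu_i}{\mu_i+\nu_i}H\simeq\frac{\nu_i}{\mu_i+\nu_i}\log t ,
\]
which is the second line of (c). \qed

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}
For squares of affine functions, Lemma~\ref{lem:loj}(a) holds without compactness.

\begin{lem}\label{lem:quad}
Let $h_0,\dots,h_d$ be squared norms of affine functions of $\mX$. Then the inequality of Lemma~\ref{lem:loj}(a), with gradients in $\mX$, holds for all $\mX$ and all $\eta\ge0$, with $\alpha=2^{-d-2}$.
\end{lem}
\begin{proof}
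Only small positive values of $u=h_j(\mX)$ matter. Put $v_r=u^{2^{-r}}$. One of the $d+1$ disjoint intervals $(v_r,v_{r+1}]$, $0\le r\le d$, contains none of the values $h_l(\mX)$. For this $r$, put $v=v_r\le u^{2^{-d}}$ and $I=\{l:h_l(\mX)\le v\}$. Then $j\in I$, and $h_l(\mX)>\sqrt v$ for $l\notin I$.

The least-squares function $\sum_{l\in I}h_l$ attains its minimum, which is at most $(d+1)v$. There are only finitely many possible sets $I$. So for small $u$ this minimum is zero, and the nearest common zero $\mX_0$ satisfies $\|\mX-\mX_0\|\le C\sqrt v$. For $l\in I$ we have $\langle\nabla h_l,\mX-\mX_0\rangle=2h_l$. For $l\notin I$ we have $|\langle\nabla h_l,\mX-\mX_0\rangle|\le C\sqrt{h_lv}\le Cv^{1/4}h_l$. Summing with the weights $\eta_l$ gives
\[
2\eta_jh_j\le C\sqrt v\,\Big\|\sum_l\eta_l\nabla h_l\Big\|+Cv^{1/4}\sum_l\eta_lh_l ,
\]
and $\sqrt v\le v^{1/4}\le u^\alpha$.
\end{proof}

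\begin{proof}[Proof of Theorem~\ref{thm:global}]
The loss depends on the factors only through their product. Differentiating along the flow therefore gives the conservation law of \cite{Arora18,Du},
\begin{equation}\label{eq:conserved}
(\mW^{[l]})^\top\mW^{[l]}-\mW^{[l-1]}(\mW^{[l-1]})^\top=\mD_l\qquad\text{for all }t .
\end{equation}
Let $\mQ=\mW^{[L-1]}\cdots\mW^{[1]}$, with $\mQ=\mI$ if $L=1$. In case (i), the factors of $\mQ$ are square, and induction on \eqref{eq:conserved} gives $\sigma_{\min}(\mW^{[l]})^2\ge\lambda_{\min}(\mD_1)$ for $l\ge1$. In case (ii), the matrix $\mD_1=\mU\,\mathrm{diag}(\mI_m,-\mI_n)\,\mU^\top$ has $m$ positive eigenvalues, and $\mQ^\top\mQ\succeq\mD_1$. In both cases $\mQ\mQ^\top\succeq c\mI$ for all $t$. Hence
\begin{equation}\label{eq:submersion}
\|\dot\theta\|\ge\|\dot\mW^{[0]}\|=\|\mQ^\top\nabla_\mX\gL\|\ge c\|\nabla_\mX\gL\| .
\end{equation}

By \eqref{eq:submersion} and Theorem~\ref{thm:vanish}(b), the function $\|\nabla_\mX\gL\|^2+\gR_r^2+\gR_c^2$ is integrable in $t$. So it tends to zero along some sequence of times going to infinity. We have $\|\nabla_\mX\gR_i\|\le C\sum_eP_e\sqrt{h_e}\le C\sqrt{\gR_i}$. Therefore $2f=\|\nabla_\mX f\|^2\to0$ along the same sequence, and $\gL_\infty=0$.

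In the notation of Appendix~\ref{app:main}, we now have $h_0=f\ge0$. Lemma~\ref{lem:quad} and \eqref{eq:submersion} give the first inequality in \eqref{eq:hyp}. The second holds because each $h_e$ is a polynomial in $\theta$. Steps 1--3 therefore apply, and by \eqref{eq:bounded} all row and column distances are bounded. An observed entry $\mX_{k_0l_0}$ is bounded because $f\le\gL(0)$. Moreover,
\[
|\mX_{kl}-\mX_{k_0l_0}|\le\|\mX_{k,:}-\mX_{k_0,:}\|+\|\mX_{:,l}-\mX_{:,l_0}\| ,
\]
so $\mX(t)$ is bounded.

In case (i), it follows that $\mW^{[0]}=\mQ^{-1}\mX$ is bounded. In case (ii), \eqref{eq:conserved} gives $(\mQ\mQ^\top)^2=\mX\mX^\top+\mQ\mD_1\mQ^\top$, so $\mQ=\mW^{[1]}$ is bounded. Taking traces in \eqref{eq:conserved} bounds the remaining factors. Thus Assumption~\ref{ass:main} holds, and $f(\theta^*)=0$. The limit of $\mQ$ has rank $m$, so $D\mX(\theta^*)$ is surjective and Theorem~\ref{thm:bias} applies.
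\end{proof}

\end{document}
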